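# The barrier complexity of facial reduction duals for symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Pólik and Terlaky gave an exact dual for optimization over a symmetric cone of rank $r$, with barrier parameter up to $r^2+2r$, and asked for the best possible parameter. We construct an exact dual with parameter $(L+1)r-L(L-1)/2$, where $L$ is the rank minus the number of irreducible factors. Its constraints come from the duals of explicit hyperbolicity cones. We also prove a lower bound for all facial reduction duals, that is, duals that encode facial reduction sequences in a convex set independent of the data. If the cone has $\nu\ge1$ nonpolyhedral factors, the two bounds differ by $\nu-1$. For an irreducible cone of rank $r\ge2$ the optimum in this class is therefore exactly $(r^2+3r-2)/2$. A second construction gives every homogeneous cone of rank $r$ an exact dual over homogeneous cones, with parameter $r^2$.

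**Keywords** Ramana dual · symmetric cones · facial reduction · self-concordant barriers · derivative relaxations · homogeneous cones

## 1 Introduction

### 1.1 Historical background

Ramana [15] found a dual for semidefinite optimization that closes the duality gap and attains its value without a constraint qualification. Ramana, Tunçel and Wolkowicz [16] explained it through the facial reduction of Borwein and Wolkowicz [1]. Pataki [12] carried the construction to nice cones. Liu and Pataki [8] gave a version for all closed convex cones, over a cone that is in general not closed. See [10] for a short treatment, and [7] for a different dual based on sums of squares.

Pólik and Terlaky [13] made the construction explicit for symmetric cones by means of Siegel cones; see also [14]. They measured its complexity by the barrier parameter and obtained $r+L'(r+1)$, where $r$ is the rank and the number $L'$ of reduction steps may be as large as $r$. Their report leaves open the following questions, among others.

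1. Does second order conic optimization have an exact dual over Lorentz cones only?
2. What is the smallest complexity of an explicit exact dual?
3. Does the construction extend to all homogeneous cones?

Hu [6] recently answered the first question. We treat the other two.

Known arguments already improve the count of [13] somewhat. Lourenço, Muramatsu and Tsuchiya [9] showed that $L=r-N$ steps suffice, where $N$ is the number of irreducible factors. In addition, fixing the last coordinate of a Siegel cone saves one unit per step. Together these give $(L+1)r$, the best value that we can extract from earlier work.

Our starting observation is that the $i$-th step takes place in a face of rank at most $r-i+1$. Although this face is unknown when the dual is written down, we show that the step can be encoded at a cost of only $r-i+1$. The results are as follows.

- Every symmetric cone has an exact dual of complexity $\Theta=(L+1)r-L(L-1)/2$ (Theorem 4.1).
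- If $\nu\ge 1$ of its irreducible factors are nonpolyhedral, every exact facial reduction dual has complexity at least $\Theta-(\nu-1)$ (Theorem 4.2). This class, given in Definition 2.2, allows any number of steps, any auxiliary variables, and any data-independent convex set and barrier.
- Every homogeneous cone of rank $r$ has an exact dual over homogeneous cones of complexity $r^2$ (Corollary 5.1). More generally, a regular spectrahedral cone whose dual cone has a $\vartheta$-barrier has an exact dual of complexity at most $\vartheta^2$, whatever the order of its matrix representation (Theorem 5.1).

### 1.2 Notations

All spaces are finite dimensional and Euclidean. A cone is *regular* if it is closed, convex, pointed and solid. We write $\mathscr K^*$ for the dual cone, $\mathscr F^\perp$ for the orthogonal complement of the span of $\mathscr F$, and $\operatorname{ri}$ for the relative interior. The symmetric matrices of order $n$ form the space $\mathbb S^n$, and the positive semidefinite ones form the cone $\mathbb S^n_+$. Finally, $[r]=\{1,\dots,r\}$.

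### 1.3 The structure of the paper

Section 2 defines facial reduction duals and their complexity. Section 3 builds the convex sets used in the new dual. The upper and lower bounds for symmetric cones are proved in §4, and §5 treats spectrahedral and homogeneous cones. Special cases are compared in §6, and §7 lists what remains open.

## 2 Facial reduction duals in conic optimization

### 2.1 Foundations

Let $\mathscr K\subseteq E$ be a regular cone, $A:E\to\mathbb R^m$ a linear map, $b\in\mathbb R^m$ and $c\in E$. The primal problem is

$$\sup\ \{b^Ty:\ c-A^Ty\in\mathscr K\}.\tag{P}$$

Put $\mathscr N=\operatorname{Ker}(A)\cap\{c\}^\perp$, so that $\mathscr N^\perp=\{tc-A^Ty: t\in\mathbb R,\ y\in\mathbb R^m\}$.

**Definition 2.1 (Facial reduction sequence, [8])** Vectors $x^1,\dots,x^{k+1}\in E$ form a *facial reduction sequence* if $x^i\in(\mathscr K\cap\{x^1,\dots,x^{i-1}\}^\perp)^*$ for all $i$. Equivalently, for each $s\in\mathscr K$ the first nonzero number among $\langle x^1,s\rangle,\dots,\langle x^{k+1},s\rangle$, if there is one, is positive.

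**Definition 2.2 (Facial reduction dual)** Fix an integer $k\ge0$, a closed convex set $\mathscr Q$ with nonempty interior in some space, an affine subspace $\mathscr H$ of that space, and affine maps $x^1,\dots,x^{k+1}$ from that space to $E$. These objects do not depend on $(A,b,c)$. Suppose that $x^1(\zeta),\dots,x^{k+1}(\zeta)$ is a facial reduction sequence for each $\zeta\in\mathscr Q\cap\mathscr H$. The corresponding *facial reduction dual* is

$$
\begin{aligned}
\inf\ &\langle c,x^{k+1}(\zeta)\rangle\\
&Ax^{k+1}(\zeta)=b,\\
&Ax^i(\zeta)=0,\quad \langle c,x^i(\zeta)\rangle=0,\qquad i=1,\dots,k,\\
&\zeta\in\mathscr Q\cap\mathscr H .
\end{aligned}\tag{FD}
$$

For $D\in\{1,2,\dots,\infty\}$, it is *$D$-exact* if it attains the value of (P) whenever (P) is feasible and bounded and $\dim\mathscr N\le D$. It is *exact* if it is $\infty$-exact.

The explicit duals of [6, 12, 13, 15, 16] have this form, up to the way the primal problem is written. Weak duality is automatic. Indeed, a feasible slack $s=c-A^Ty$ is orthogonal to $x^1,\dots,x^k$, so $\langle c,x^{k+1}\rangle-b^Ty=\langle x^{k+1},s\rangle\ge0$.

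**Lemma 2.1 (Criterion for exactness)** *Problem* (FD) *is $D$-exact if and only if, for every subspace $\mathscr N$ with $\dim\mathscr N\le D$ and every $\bar x\in(\mathscr K\cap\mathscr N^\perp)^*$, there is a $\zeta\in\mathscr Q\cap\mathscr H$ with*

$$x^1(\zeta),\dots,x^k(\zeta)\in\mathscr N,\qquad x^{k+1}(\zeta)\in\bar x+\mathscr N.\tag{2.1}$$

*In that case an instance of* (P) *with $\dim\mathscr N\le D$ is infeasible if and only if* (FD) *with $b=0$ has a feasible point of value $-1$.*

*Proof* For necessity, take $c=0$, a map $A$ with kernel $\mathscr N$, and $b=A\bar x$. Then (P) is feasible with value $0$, and any feasible point of (FD) satisfies (2.1).

For sufficiency, let (P) have the finite value $\omega$, and suppose that $tc-A^Ty\in\mathscr K$. If $y_0$ is feasible and $\theta>|t|$, then $(y+\theta y_0)/(t+\theta)$ is feasible. Hence $b^Ty+\theta b^Ty_0\le(t+\theta)\omega$, and the supremum over $y_0$ gives $b^Ty\le t\omega$. Applying this to $\pm(t,y)$ when $tc-A^Ty=0$ shows that

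$$tc-A^Ty\mapsto t\omega-b^Ty$$

is a well-defined linear functional on $\mathscr N^\perp$. It is nonnegative on $\mathscr K\cap\mathscr N^\perp$. A vector $\bar x$ representing it satisfies $A\bar x=b$ and $\langle c,\bar x\rangle=\omega$, so (2.1) gives a dual point of value $\omega$.

If (P) is infeasible, then $tc-A^Ty\in\mathscr K$ implies $t\le0$, and the same argument applies to the functional $tc-A^Ty\mapsto-t$. The converse is weak duality. □

### 2.2 Self-concordant barriers

A *$\vartheta$-barrier* for $\mathscr Q$ is a convex $C^3$ function $F$ on $\operatorname{int}\mathscr Q$ that tends to infinity at the boundary, and whose restrictions $\varphi$ to lines satisfy $|\varphi'''|\le2(\varphi'')^{3/2}$ and $(\varphi')^2\le\vartheta\varphi''$. We say that (FD) has *complexity* $\vartheta$ if $\mathscr Q$ has a $\vartheta$-barrier. Parameters add under Cartesian products. A $\vartheta$-barrier for a regular cone is *normal* if $F(tx)=F(x)-\vartheta\log t$.

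Write $\|h\|_x^2=D^2F(x)[h,h]$. We use the following facts from [11, Chapter 2].

- **(B1)** If $\|h\|_x<1$, then $x+h\in\operatorname{int}\mathscr Q$.
- **(B2)** $DF(x)[y-x]\le\vartheta$ for all $y\in\mathscr Q$.
- **(B3)** $\|h\|_x\le-DF(x)[h]$ for every recession direction $h$ of $\mathscr Q$.
- **(B4)** If $F$ is normal, then $DF(x)[h]=-D^2F(x)[x,h]$ and $\|x\|_x^2=\vartheta$. Moreover, $F_*(u)=\sup_x\{-\langle u,x\rangle-F(x)\}$ is a normal $\vartheta$-barrier for the dual cone.

**Lemma 2.2** *Let $F$ be a normal $(n+1)$-barrier for a regular cone $\mathscr C$, and let $0\ne a\in\mathscr C^*$. Then $F$ restricts to an $n$-barrier for $\{x\in\mathscr C:\langle a,x\rangle=1\}$.*

*Proof* Use the inner product $D^2F(x)$. The subspace $\{h:\langle a,h\rangle=0\}$ misses $\operatorname{int}\mathscr C$, so by (B1) its distance from $x$ is at least $1$. The projection of $x$ onto it therefore has squared norm at most $n$. By (B4), $DF(x)[h]^2\le n\|h\|_x^2$ on this subspace. □

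The next lemma adapts the lower bound for polyhedral corners in [11, §2.3.4] to chains of faces, which need not be exposed. Chains of faces were used as obstructions to lifted representations by Saunderson [19].

**Lemma 2.3** *Let $\zeta_0,\dots,\zeta_n\in\mathscr Q$. Suppose that, for each $i\ge1$, no affine combination of $\zeta_0,\dots,\zeta_i$ with a negative coefficient on $\zeta_i$ lies in $\mathscr Q$. Then every $\vartheta$-barrier for $\mathscr Q$ has $\vartheta\ge n$. In particular, this holds if $\mathscr Q$ has a chain of nonempty faces $\mathscr G_0\subsetneq\dots\subsetneq\mathscr G_n$.*

*Proof* Fix $0<\varepsilon<1$ and $\zeta_{n+1}\in\operatorname{int}\mathscr Q$. For $0<t_i\le\min\{\varepsilon/4,\,1/(2n+2)\}$ put

$$d_i=t_i(\zeta_i-\zeta_0),\qquad x=\zeta_0+d_1+\dots+d_{n+1}.$$

Convexity gives $x\in\operatorname{int}\mathscr Q$ and $x+(2/\varepsilon)d_i\in\mathscr Q$. For $i\le n$, the point $\zeta_0+d_1+\dots+d_{i-1}-\varepsilon d_i$ lies outside the closed set $\mathscr Q$. By choosing $t_1,t_2,\dots,t_{n+1}$ successively small enough, we can thus ensure that $x-(1+\varepsilon)d_i\notin\mathscr Q$ for all $i\le n$.

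Let $\varphi_i(\tau)=F(x+\tau d_i)$. By (B1), $\varphi_i''(\tau)\ge(\tau+1+\varepsilon)^{-2}$ on $[0,1/\varepsilon]$. By (B2), $\varphi_i'(1/\varepsilon)\le\varepsilon\vartheta$. Integration gives

$$-\varphi_i'(0)\ge(1+\varepsilon)^{-1}-\varepsilon-\varepsilon\vartheta .$$

On the other hand, (B2) with $y=\zeta_0+d_{n+1}$ gives $\vartheta\ge-\sum_{i\le n}\varphi_i'(0)$. Now let $\varepsilon\to0$.

For the last claim take $\zeta_0\in\mathscr G_0$ and $\zeta_i\in\mathscr G_i\setminus\mathscr G_{i-1}$. □

## 3 The geometry of symmetric cones and their relaxations

### 3.1 Symmetric cones

In §3 and §4, $\mathscr K$ is the cone of squares of a Euclidean Jordan algebra $E$ of rank $r$, with identity $e$ and inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$. It is a product of $N$ irreducible cones. Let $\nu$ be the number of factors of rank at least two; these are the nonpolyhedral ones. We recall some standard facts; see [2].

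For an idempotent $f$, the space $E(f)=\{x:f\circ x=x\}$ is a subalgebra. Its cone of squares $\mathscr K(f)=\mathscr K\cap E(f)$ is self-dual in $E(f)$. The faces of $\mathscr K$ are exactly the cones $\mathscr K(f)$, and the rank of such a face is the rank of $f$.

A Jordan frame $e_1,\dots,e_r$ gives the orthogonal Peirce decomposition $E=\bigoplus_{j\le j'}E_{jj'}$, where $E_{jj}=\mathbb Re_j$. For $j\ne j'$, the space $E_{jj'}$ is nonzero exactly when $e_j$ and $e_{j'}$ belong to the same factor. Multiplication by $u=\sum\mu_je_j$ acts on $E_{jj'}$ as the scalar $(\mu_j+\mu_{j'})/2$. If $u\in\mathscr K$ and $f=\sum_{\mu_j=0}e_j$, then $\mathscr K\cap\{u\}^\perp=\mathscr K(f)$. Consequently, for $u\in\mathscr K$,

$$z\mapsto\langle u,z^2\rangle\ \text{ is positive semidefinite with kernel }\operatorname{span}(\mathscr K\cap\{u\}^\perp).\tag{3.1}$$

The following bound on the number of steps is due to Lourenço, Muramatsu and Tsuchiya [9]. We prove it in the form that we need.

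**Lemma 3.1 (Facial reduction)** *For every subspace $\mathscr N$ there are $\ell\le\min\{\dim\mathscr N,\,r-N\}$, vectors $\hat x^1,\dots,\hat x^\ell\in\mathscr N$, and faces $\mathscr F_0=\mathscr K$, $\mathscr F_i=\mathscr F_{i-1}\cap\{\hat x^i\}^\perp$, such that*

$$\hat x^i\in\mathscr F_{i-1}^*\setminus\mathscr F_{i-1}^\perp,\qquad(\mathscr K\cap\mathscr N^\perp)^*=\mathscr F_\ell^*+\mathscr N.$$

*Proof* Let $\mathscr F\supseteq\mathscr K\cap\mathscr N^\perp$ be the current face. Write $E=E'\oplus E''$ and $\mathscr F=\mathscr F'+\mathscr F''$, where $E''$ collects the factors in which $\mathscr F$ has rank at most one. The cone $\Pi=\mathscr N^\perp-\mathscr F''$ is polyhedral.

Suppose that $\Pi$ meets $\operatorname{ri}\mathscr F'$. Then the polyhedral cones $\mathscr N^\perp$ and $E'+\mathscr F''$ have a common point with $\operatorname{ri}(\mathscr F'+E'')$. Under this condition the dual of the intersection of the three cones is the sum of their duals [18, Corollary 23.8.1]. Thus $(\mathscr F\cap\mathscr N^\perp)^*=\mathscr F^*+\mathscr N$, and we stop.

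Otherwise there is a hyperplane that separates $\Pi$ from $\mathscr F'$ and does not contain $\mathscr F'$ [18, Theorem 20.2]. It has a normal $\hat x\in\mathscr N\cap\mathscr F^*$ that does not vanish on $\mathscr F'$. Passing to $\mathscr F\cap\{\hat x\}^\perp$ lowers the rank in a factor where it was at least two. This can happen at most $r-N$ times. The vectors obtained are linearly independent, because $\hat x^1,\dots,\hat x^{i-1}$ vanish on $\mathscr F_{i-1}$ and $\hat x^i$ does not. □

### 3.2 An extension of hyperbolicity cones

A homogeneous polynomial $p$ of degree $n$ on a space $X$ is *hyperbolic* with respect to $s$ if $p(s)>0$ and, for each $h\in X$,

$$p(\sigma s+h)=p(s)\prod_{j=1}^n(\sigma+\lambda_j)\quad\text{with all }\lambda_j\text{ real}.\tag{3.2}$$

Let $\Lambda$ be the closure of the component of $\{p\ne0\}$ that contains $s$. Gårding [3] proved that $\Lambda$ is a convex cone, that $p$ is hyperbolic with respect to every $s\in\operatorname{int}\Lambda$, and that $h\in\Lambda$ if and only if all $\lambda_j\ge0$. If $\Lambda$ is pointed, then $-\log p$ is a normal $n$-barrier for it [4].

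Put $g=\nabla\log p$. Then $\langle g(s),h\rangle=\sum_j\lambda_j$, so $g(s)\in\Lambda^*$ and $\langle g(s),s\rangle=n$. We record two standard consequences of hyperbolicity.

**Lemma 3.2** *Let $s\in\operatorname{int}\Lambda$.*

1. *If $u\in\Lambda^*$ and $a\in\Lambda$, then $\langle u,a\rangle\le\langle u,s\rangle\langle g(s),a\rangle$.*
2. *For each $h$ there are vectors $m_\lambda\in\Lambda^*$, indexed by the distinct numbers $\lambda_j$ in* (3.2)*, with $g(s+\tau h)=\sum_\lambda m_\lambda/(1+\tau\lambda)$.*

*Proof* For $h=a$ the numbers $\lambda_j$ are nonnegative, so none of them exceeds $\langle g(s),a\rangle$. Thus $\langle g(s),a\rangle s-a\in\Lambda$, which proves the first part.

For the second part let $a\in\operatorname{int}\Lambda$ and $\operatorname{Im}\sigma>0$. By hyperbolicity, $p$ has no complex zero whose imaginary part lies in $\operatorname{int}\Lambda$. The roots $t_j$ of $t\mapsto p(\sigma s+h+ta)$ therefore lie in the open lower half-plane. So does $\langle g(\sigma s+h),a\rangle=-\sum_j1/t_j$. A real rational function with this property has only simple real poles, with nonnegative residues. This one also vanishes at infinity. Since $a$ ranges over $\operatorname{int}\Lambda$, we obtain $g(\sigma s+h)=\sum_\lambda m_\lambda/(\sigma+\lambda)$ with $m_\lambda\in\Lambda^*$. Put $\sigma=1/\tau$ and use the homogeneity of $g$. □

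The next construction takes over the role that the Siegel cone has in [13].

**Proposition 3.1** *Suppose that $\Lambda$ is pointed. Let $B:Z\to\Lambda$ be a homogeneous quadratic map with $B(z)\ne0$ for $z\ne0$. Then*

$$q(s,z,\gamma)=\gamma\,p(s)-\langle\nabla p(s),B(z)\rangle$$

*is hyperbolic of degree $n+1$. Its hyperbolicity cone is pointed and has the interior*

$$\Omega=\{(s,z,\gamma):s\in\operatorname{int}\Lambda,\ \gamma>\langle g(s),B(z)\rangle\}.$$

*Proof* Fix $(s,z,\gamma)\in\Omega$ and a real direction $(h,k,\delta)$. Along the corresponding line, $q$ equals $p(s+\tau h)\psi(\tau)$, where by Lemma 3.2

$$\psi(\tau)=\gamma+\tau\delta-\sum_\lambda\frac{\langle m_\lambda,B(z+\tau k)\rangle}{1+\tau\lambda}.$$

Substituting $z+\tau k=(1+\tau\lambda)z+\tau(k-\lambda z)$ in each term gives

$$\psi(\tau)=\psi(0)+\psi'(0)\tau-\tau^2\sum_\lambda\frac{\mu_\lambda}{1+\tau\lambda},\qquad\mu_\lambda=\langle m_\lambda,B(k-\lambda z)\rangle\ge0 .$$

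Since $\psi(0)>0$, for nonreal $\sigma$ we have

$$\operatorname{Im}\big(\sigma\psi(1/\sigma)\big)=\Big(\psi(0)+\sum_\lambda\frac{\mu_\lambda}{|\sigma+\lambda|^2}\Big)\operatorname{Im}\sigma\ne0 .$$

The factor $p(s+\tau h)$ has no nonreal zeros either. Hence $q$ is hyperbolic with respect to every point of $\Omega$.

The set $\Omega$ is open and connected, and $0<q\le\gamma p(s)$ on it. At a boundary point, either $p(s)=0$, or $s\in\operatorname{int}\Lambda$ and $\gamma=\langle g(s),B(z)\rangle$. In both cases $q=0$. So $\Omega$ is a component of $\{q\ne0\}$.

Finally, suppose that $\pm(h,k,\delta)\in\operatorname{cl}\Omega$. Then $h=0$ and $\delta=0$, and $(s,\tau k,1)\in\Omega$ for all real $\tau$. This forces $\langle g(s),B(k)\rangle=0$. As $g(s)\in\operatorname{int}\Lambda^*$, we get $B(k)=0$ and $k=0$. □

### 3.3 Derivative relaxations

For $2\le d\le r$, let $p_d(s)$ be the $d$-th elementary symmetric function of the eigenvalues of $s\in E$. Up to a constant, it is the $(r-d)$-th derivative of the determinant in the direction $e$. It is hyperbolic with respect to $e$, and its cone $\Lambda_d$ is pointed and contains $\mathscr K$; see Renegar [17]. Hence $\Lambda_d^*\subseteq\mathscr K$.

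With $g_d=\nabla\log p_d$, let $\mathscr S_d$ be the set of all $(u,v,w)\in E^3$ such that

$$\langle u,s\rangle+2\langle v,z\rangle+2\langle w,z'\rangle+\langle g_d(s),z^2+z'^2\rangle\ge0\qquad\forall s\in\operatorname{int}\Lambda_d,\ z,z'\in E.\tag{3.3}$$

**Proposition 3.2 (Properties of $\mathscr S_d$)**

1. *The set $\mathscr S_d$ is closed and convex, contains $0$, has nonempty interior, and has a $d$-barrier.*
2. *If $(u,v,w)\in\mathscr S_d$, then $u\in\mathscr K$, and $v$ and $w$ are orthogonal to $\mathscr K\cap\{u\}^\perp$.*
3. *If $u\in\Lambda_d^*$, and $v$ and $w$ are orthogonal to $\mathscr K\cap\{u\}^\perp$, then $(Mu,v,w)\in\mathscr S_d$ for all large $M$.*

*Proof* Apply Proposition 3.1 to $p_d$ and $B(z,z')=z^2+z'^2$. Condition (3.3) says that $(u,2v,2w,1)\in(\operatorname{cl}\Omega)^*$. This dual cone is regular, and by (B4) it has a normal $(d+1)$-barrier. Since $(0,0,0,1)\in\operatorname{cl}\Omega$, Lemma 2.2 gives the first part.

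By scaling $(z,z')$, we see that (3.3) is equivalent to $u\in\Lambda_d^*$ together with

$$(\langle v,z\rangle+\langle w,z'\rangle)^2\le\langle u,s\rangle\,\langle g_d(s),z^2+z'^2\rangle\qquad\forall s\in\operatorname{int}\Lambda_d,\ z,z'\in E.\tag{3.4}$$

For $s\in\operatorname{int}\mathscr K$ we have $\operatorname{tr}(s)s-s^2\in\mathscr K$, so $\langle g_d(s),s^2\rangle\le d\operatorname{tr}(s)$. The choice $(z,z')=(s,0)$ now gives $\langle v,s\rangle^2\le d\operatorname{tr}(s)\langle u,s\rangle$. This extends to all $s\in\mathscr K$ by continuity, and the same holds for $w$. The second part follows.

In the third part, (3.1) gives $(\langle v,z\rangle+\langle w,z'\rangle)^2\le M\langle u,z^2+z'^2\rangle$ for all $z,z'$ once $M$ is large. Lemma 3.2(1), with $a=z^2+z'^2$, turns this into (3.4) for $Mu$. □

For $d<r$ the cone $\Lambda_d^*$ is smaller than $\mathscr K$. It still represents every reducing certificate on every face of rank at most $d$.

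**Lemma 3.3** *Let $\mathscr F$ be a face of $\mathscr K$ of rank at most $d$, and let $x\in\mathscr F^*\setminus\mathscr F^\perp$. Then there is a $u\in\Lambda_d^*$ with $x-u\in\mathscr F^\perp$ and $\mathscr K\cap\{u\}^\perp=\mathscr F\cap\{x\}^\perp$.*

*Proof* We first show that every idempotent $f'$ of rank at least $r-d+1$ lies in $\Lambda_d^*$. By continuity, $\nabla p_d(s)\in\Lambda_d^*$ for all $s\in\Lambda_d$. If $s=\sum\mu_je_j$, then $\nabla p_d(s)$ is a combination of the $e_j$, and the coefficient of $e_j$ is the $(d-1)$-th elementary symmetric function of the other eigenvalues. If $f'$ has rank exactly $r-d+1$, this formula gives $\nabla p_d(e-f')=f'$. An idempotent of larger rank is a positive combination of idempotents of rank $r-d+1$.

Now let $\mathscr F=\mathscr K(f)$. The projection of $x$ onto $E(f)$ is a nonzero element of $\mathscr F$. Write it as $\sum_{j\in J}\mu_je_j$, with $\mu_j>0$ and orthogonal primitive idempotents $e_j\in E(f)$, and put

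$$u=\sum_{j\in J}\mu_j\,(e_j+e-f).$$

Each $e_j+e-f$ is an idempotent of rank at least $r-d+1$, so $u\in\Lambda_d^*$. The vectors $u$ and $x$ have the same projection onto $E(f)$. Finally, any $s\in\mathscr K$ orthogonal to $u$ is orthogonal to $e-f$, and so belongs to $\mathscr F$. □

## 4 An exact dual for symmetric cones

Fix $D\in\{1,2,\dots,\infty\}$ and put

$$L=\min\{D,\,r-N\},\qquad\Theta=r+\sum_{i=1}^L(r-i+1)=(L+1)r-\frac{L(L-1)}2 .$$

### 4.1 The dual problem

With the convention $v^0=0$, consider

$$
\begin{aligned}
\inf\ &\langle c,\ x+w^1+\dots+w^L\rangle\\
&A(x+w^1+\dots+w^L)=b,\\
&A(u^i+v^{i-1})=0,\quad\langle c,u^i+v^{i-1}\rangle=0,&&i=1,\dots,L,\\
&(u^i,v^i,w^i)\in\mathscr S_{r-i+1},&&i=1,\dots,L,\\
&x\in\mathscr K .
\end{aligned}\tag{ED}
$$

The vector $v^i$ feeds the next reduction step. The vector $w^i$ lets the reduction stop after step $i$.

**Theorem 4.1 (Exact duality)** *For every symmetric cone,* (ED) *is a $D$-exact facial reduction dual of complexity $\Theta$. In particular, for $L=r-N$ it is exact, and it yields the theorem of the alternative of Lemma 2.1 for all data.*

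*Proof* Take $\mathscr Q=\mathscr K\times\mathscr S_r\times\dots\times\mathscr S_{r-L+1}$ and let $\mathscr H$ be the whole space. The function $-\log\det$ is an $r$-barrier for $\mathscr K$, so Proposition 3.2(1) gives a $\Theta$-barrier for $\mathscr Q$.

Put $x^i=u^i+v^{i-1}$ for $i\le L$, and $x^{L+1}=x+\sum_i w^i$. Suppose that $s\in\mathscr K$ is orthogonal to $x^1,\dots,x^{i-1}$. By induction and Proposition 3.2(2), it is orthogonal to $u^j,v^j,w^j$ for all $j<i$. Then $\langle x^i,s\rangle$ equals $\langle u^i,s\rangle$ if $i\le L$, and $\langle x,s\rangle$ if $i=L+1$. Both are nonnegative, so (ED) is a facial reduction dual.

It remains to verify (2.1). Given $\mathscr N$ and $\bar x$, take $\ell\le L$, the vectors $\hat x^i$ and the faces $\mathscr F_i$ from Lemma 3.1. Since $\mathscr F_\ell^*=\mathscr F_\ell+\mathscr F_\ell^\perp$, there are $x\in\mathscr K$ and $w\in\mathscr F_\ell^\perp$ with $x+w\in\bar x+\mathscr N$. If $\ell=0$, then $w=0$, and we set all other variables to zero.

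Let $\ell\ge1$. The face $\mathscr F_{i-1}$ has rank at most $r-i+1$, so Lemma 3.3 gives

$$\hat x^i=\hat u^i+\hat v^{i-1},\qquad\hat u^i\in\Lambda_{r-i+1}^*,\qquad\hat v^{i-1}\in\mathscr F_{i-1}^\perp,\qquad\mathscr K\cap\{\hat u^i\}^\perp=\mathscr F_i .$$

Here $\hat v^0=0$. Set the triples with index $i>\ell$ to zero. Set $v^\ell=0$, $w^\ell=w$, and $w^i=0$ for $i<\ell$.

We now rescale backwards, as in [12]. For $i=\ell,\dots,1$, the vectors $v^i,w^i\in\mathscr F_i^\perp$ are already chosen. Proposition 3.2(3) gives an $M_i>0$ with $(M_i\hat u^i,v^i,w^i)\in\mathscr S_{r-i+1}$. Put $u^i=M_i\hat u^i$ and $v^{i-1}=M_i\hat v^{i-1}$. Then $x^i=M_i\hat x^i\in\mathscr N$ for $i\le\ell$, $x^i=0$ for $\ell<i\le L$, and $x^{L+1}=x+w$. □

*Remark 4.1* Problem (ED) has $(3L+1)\dim E$ variables, and its equations consist of copies of the data. The barrier for $\mathscr S_d$ is a restriction of the conjugate of $-\log q$, where $q$ is the explicit polynomial of Proposition 3.1. We do not claim a closed form for this conjugate. As in [13], complexity refers to the barrier parameter. The dual need not be strictly feasible, and no running time bound is asserted.

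### 4.2 A lower bound on the complexity

**Theorem 4.2 (Lower bound)** *Let $\mathscr K$ be a symmetric cone with $\nu\ge1$ nonpolyhedral irreducible factors. Every $D$-exact facial reduction dual for $\mathscr K$ has complexity at least $\Theta-(\nu-1)$. For $\nu=1$, the smallest complexity of such a dual is exactly $\Theta$.*

The difficulty is that $k$ is arbitrary, and a dual may place the steps of different instances at unrelated positions. We first construct instances that force a prescribed order of reduction. Then we count the positions that any dual must use for them.

Fix a $D$-exact dual (FD) and a Jordan frame $e_1,\dots,e_r$. The irreducible factors partition $[r]$ into $N$ *blocks*. For $\zeta\in\mathscr Q\cap\mathscr H$ and $j\in[r]$, let

$$\tau_j(\zeta)=\min\{t:\langle x^t(\zeta),e_j\rangle\ne0\}\in\{1,\dots,k+1,\infty\}.$$

If this position is finite, the entry there is positive by Definition 2.1.

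A *step* is a set $\{a\}$ or $\{a,a'\}$ of indices. We call $a$ its *leader* and $a'$ its *passenger*. A *word* is a sequence $(S_1,\dots,S_\ell)$ of disjoint steps, with $1\le\ell\le L$ and leaders $a_1,\dots,a_\ell$, such that

$$\text{the block of }a_i\text{ is not contained in }S_1\cup\dots\cup S_{i+1},\qquad i=1,\dots,\ell .\tag{4.1}$$

Here $S_{\ell+1}=\emptyset$. The instances in the next lemma are variants of the usual examples that need many reduction steps; see [9, 20].

**Lemma 4.1** *For every word there are a point $\zeta\in\mathscr Q\cap\mathscr H$ and positions $t_1<\dots<t_\ell\le k$ such that $\tau_j(\zeta)=t_i$ for $j\in S_i$, and $\tau_j(\zeta)=\infty$ if $j$ lies in no step.*

*Proof* By (4.1), choose an index $\pi_i\notin S_1\cup\dots\cup S_{i+1}$ in the block of $a_i$. Choose $0\ne h_i\in E_{a_i\pi_i}$, put $h_0=0$, and define

$$Y_i=h_{i-1}+\sum_{j\in S_i}e_j\quad(1\le i\le\ell+1),\qquad\mathscr F_i=\mathscr K\Big(\sum_{j\notin S_1\cup\dots\cup S_i}e_j\Big)\quad(0\le i\le\ell).$$

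Since $h_i\in\mathscr F_i^\perp$, we have $\mathscr F_i=\mathscr K\cap\{Y_1,\dots,Y_i\}^\perp$, and $Y_{\ell+1}$ vanishes on $\mathscr F_\ell$. Let $\zeta$ satisfy (2.1) for $\mathscr N=\operatorname{span}\{Y_1,\dots,Y_\ell\}$ and $\bar x=Y_{\ell+1}$.

We claim that

$$Y=\alpha_1Y_1+\dots+\alpha_nY_n\in\mathscr F_i^*\ \text{ and }\ \alpha_n\ne0\quad\Longrightarrow\quad n\le i+1.\tag{4.2}$$

Suppose that $n\ge i+2$, and let $a=a_{n-1}$ and $\pi=\pi_{n-1}$. Then $\mathscr K(e_a+e_\pi)\subseteq\mathscr F_i$, so the projection of $Y$ onto $E(e_a+e_\pi)$ lies in $\mathscr K(e_a+e_\pi)$. It is orthogonal to $e_\pi$, because $\pi\notin S_1\cup\dots\cup S_n$. Hence it is a multiple of $e_a$. However, none of $a_1,\dots,a_{n-2}$ equals $a$ or $\pi$, so the component of $Y$ in $E_{a\pi}$ is $\alpha_nh_{n-1}\ne0$. This proves (4.2).

Let $\mathscr G_t=\mathscr K\cap\{x^1(\zeta),\dots,x^t(\zeta)\}^\perp$, so that $\mathscr G_0=\mathscr F_0$. Suppose that $t\le k$ and $\mathscr G_{t-1}=\mathscr F_i$. By (4.2), the vector $x^t(\zeta)$ agrees on $\mathscr F_i$ with $\alpha\sum_{j\in S_{i+1}}e_j$ for some $\alpha\ge0$. Thus either it vanishes on $\mathscr F_i$ and $\mathscr G_t=\mathscr F_i$, or $\mathscr G_t=\mathscr F_{i+1}$ and $\tau_j(\zeta)=t$ for $j\in S_{i+1}$.

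The vector $x^{k+1}(\zeta)\in\mathscr G_k^*$ has coefficient $1$ on $Y_{\ell+1}$. So (4.2) forces $\mathscr G_k=\mathscr F_\ell$, and all $\ell$ transitions occur, in order. Finally, if $j$ lies in no step, then $e_j$ is orthogonal to every $Y_i$. □

Fix one such point for each word. For $j\in S\subseteq[r]$, let $T_j(S)$ be the set of finite values that $\tau_j$ takes on the points of the words whose steps are contained in $S$. Define

$$\eta(\emptyset)=0,\qquad\eta(S)=\max_{j\in S}\big(|T_j(S)|+\eta(S\setminus\{j\})\big).$$

**Lemma 4.2** *Every $\vartheta$-barrier for $\mathscr Q$ has $\vartheta\ge r+\eta([r])$.*

*Proof* Relabel the indices so that $\eta([r])=\sum_j|T_j([j])|$. We list points of $\mathscr Q\cap\mathscr H$ as follows.

First apply (2.1) with $\mathscr N=\{0\}$ and $\bar x=0,e_1,\dots,e_r$, in this order. At the first of these points all $\tau_j$ are infinite. At the point for $e_j$, the only finite one is $\tau_j=k+1$.

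Next, for $j=1,\dots,r$, run through $t\in T_j([j])$ in decreasing order. For each $t$, list the point of a word within $[j]$ that has $\tau_j=t$.

The list has $1+r+\eta([r])$ entries. Each entry after the first has some $\tau_j=t$ that is strictly smaller than $\tau_j$ at all earlier entries. Let $\zeta$ be an affine combination of this entry and the earlier ones, with a negative coefficient on this entry. Then $\zeta\in\mathscr H$, $\langle x^i(\zeta),e_j\rangle=0$ for $i<t$, and $\langle x^t(\zeta),e_j\rangle<0$. Hence $\zeta\notin\mathscr Q$, and Lemma 2.3 applies. □

Let $\beta(S)$ be the number of blocks contained in $S$, and let $\nu(S)$ be the number of those that have at least two elements. Put $\ell(S)=\min\{L,\,|S|-\beta(S)\}$.

**Lemma 4.3** *Suppose that $\ell=\ell(S)\ge1$. Then some $a\in S$, lying in a block with at least two elements, has $|T_a(S)|\ge\ell$. Moreover, one of the following holds.*

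1. *Some $j\in S$ has $|T_j(S)|\ge\ell+\beta(S)$.*
2. *Some $j$ in a block contained in $S$ has $|T_j(S)|\ge\ell-1$, and $|T_j(S)|\ge\ell$ if that block is $\{j\}$.*

*Proof* We build a word within $S$ in $\ell$ rounds. An index of $[r]$ is *alive* if it has not yet been used. In a given round, an alive index $j\in S$ is

- an *eligible leader* if its block has another alive index;
- an *eligible passenger* if it is the only alive index of its block, and the leader of the preceding round, if any, is not in that block.

Appending an eligible leader, alone or with an eligible passenger, preserves (4.1). A block $C$ supplies eligible leaders until $\min\{|S\cap C|,|C|-1\}$ of its elements have been used as leaders. These numbers add up to $|S|-\beta(S)\ge\ell$, so every round has an eligible leader.

Consider round $i$. For a step $\sigma$ formed from eligible indices, let $t(\sigma)$ be the smallest value of $t_i$ over all words within $S$ that begin with the steps already chosen, followed by $\sigma$. Then $t(\sigma)\in T_j(S)$ for $j\in\sigma$. Let $t_i^*$ be the value $t(\sigma)$ of the step chosen in round $i$, and put $t_0^*=0$. Positions increase along each word, so every candidate in round $i$ has $t(\sigma)>t_{i-1}^*$.

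Let $\bar t$ be the maximum of $t(\{a\})$ over the eligible leaders. The step is chosen by the following rule.

- If every eligible passenger $a'$ has an eligible leader $a$ with $t(\{a,a'\})\le\bar t$, choose a step $\{a\}$ with $t(\{a\})=\bar t$.
- Otherwise, call the round *special* and choose a pair $\{a,a'\}$ that maximizes $t$.

In both cases, $T_j(S)$ meets the interval $(t_{i-1}^*,t_i^*]$ for every eligible index $j$. In a special round there is a passenger $a'$ with

$$t(\{a\})\le\bar t<t(\{a,a'\})\le t_i^*\qquad\text{for every eligible leader }a .$$

So in a special round, $T_a(S)$ has two elements in this interval for every eligible leader $a$.

The last leader $a_\ell$ was an eligible leader in all rounds. Thus $|T_{a_\ell}(S)|$ is at least $\ell$ plus the number of special rounds. This proves the first claim. It also proves alternative 1 if there are at least $\beta(S)$ special rounds.

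If there are fewer, then some block contained in $S$ supplied no passenger. Leaders never exhaust a block, so this block has an index $j$ that is alive at the end. This index was eligible in every round, except possibly the round after the last leader taken from its block. There is no exception if the block is $\{j\}$. This gives alternative 2. □

*Proof of Theorem 4.2* Put $H(n,\ell)=\ell n-\ell(\ell-1)/2$. Then

$$H(n,\ell)-H(n-1,\ell)=\ell,\qquad H(n,\ell)-H(n-1,\ell-1)=n.\tag{4.3}$$

We show by induction on $|S|$ that

$$\eta(S)\ge H(|S|,\ell(S))-\nu(S).\tag{4.4}$$

This is trivial if $\ell=\ell(S)=0$. Otherwise, remove from $S$ the index $j$ given by Lemma 4.3. The removal does not increase $\nu(S)$.

Under alternative 1, $\ell(S\setminus\{j\})$ is $\ell$ or $\ell-1$. The second value occurs only if $\ell=|S|-\beta(S)$, and then $|T_j(S)|\ge|S|$. In both cases (4.3) completes the induction step.

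Under alternative 2, both $|S|$ and $\beta(S)$ drop by one, so $\ell$ is unchanged. Either $|T_j(S)|\ge\ell$, or $|T_j(S)|\ge\ell-1$ and $\nu(S)$ drops by one. Again (4.4) follows.

Now take $S=[r]$, for which $\ell(S)=L\ge1$. Remove the index $a$ from the first claim of Lemma 4.3. This leaves $\ell$ unchanged and lowers $\nu(S)$ to $\nu-1$. By (4.4),

$$\eta([r])\ge L+H(r-1,L)-(\nu-1)=H(r,L)-(\nu-1).$$

Since $\Theta=r+H(r,L)$, Lemma 4.2 gives the lower bound. For $\nu=1$ it is attained by Theorem 4.1. □

## 5 Spectrahedral and homogeneous cones

We now drop symmetry. Every regular spectrahedral cone can be written as $\mathscr K=\{s:\Phi(s)\succeq0\}$, where $\Phi:E\to\mathbb S^n$ is linear and injective and its range contains a positive definite matrix. Then $\mathscr K^*=\Phi^*(\mathbb S^n_+)$. For $W\in\mathbb R^{n\times n}$ put

$$B(W)=\Phi^*(WW^T),\qquad C(W)=\Phi^*(W+W^T).$$

Suppose that $\mathscr K^*$ has a $\vartheta$-barrier $F$. In this section let $L=\lfloor\vartheta\rfloor-1$. With $W^0=0$, consider (FD) for

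$$
\begin{aligned}
&x^i=u^i+C(W^{i-1}),&&i=1,\dots,L+1,\\
&u^i-B(W^i)\in\mathscr K^*,&&i=1,\dots,L,\\
&u^{L+1}\in\mathscr K^*.
\end{aligned}\tag{5.1}
$$

This imposes Ramana's quadratic inequality in $\mathscr K^*$ instead of $\mathbb S^n_+$. As a result, neither the cost of a step nor the number of steps depends on $n$.

**Theorem 5.1** *For a regular spectrahedral cone whose dual cone has a $\vartheta$-barrier,* (5.1) *defines an exact facial reduction dual of complexity $\vartheta\lfloor\vartheta\rfloor$.*

*Proof* The function $F(u-B(W))$ is a $\vartheta$-barrier, by the quadratic substitution argument of [11, Chapter 5]. We recall the computation. Along a line, its argument is $a+\tau h-\tau^2k$ with $k\in\mathscr K^*$. Put $\rho=\|h\|_a$ and $\kappa=-2DF(a)[k]$, so that $\kappa\ge2\|k\|_a$ by (B3). At $\tau=0$ the restriction $\varphi$ satisfies

$$(\varphi')^2\le\vartheta\rho^2,\qquad\varphi''=\rho^2+\kappa,\qquad|\varphi'''|\le2\rho^3+3\rho\kappa\le2(\rho^2+\kappa)^{3/2}.$$

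The complexity is therefore $(L+1)\vartheta$.

The constraints imply $u^i\in\mathscr K^*$. If $s\in\mathscr K$ is orthogonal to $u^i$, then $\langle B(W^i),s\rangle=0$. Hence $\Phi(s)W^i=0$ and $\langle C(W^i),s\rangle=0$. By induction, the vectors $x^i$ form a facial reduction sequence.

We verify (2.1). Put $\mathscr P=\mathscr K\cap\mathscr N^\perp$. If $\mathscr P=\{0\}$, then $\mathscr N$ meets $\operatorname{int}\mathscr K^*$. In that case $\mathscr K^*+\mathscr N=E$, and the variable $u^{L+1}$ alone suffices. Assume that $\mathscr P\ne\{0\}$.

We construct faces $\{0\}=\mathscr G_0\subsetneq\mathscr G_1\subsetneq\cdots$ of $\mathscr K^*$, all orthogonal to $\mathscr P$. Given $\mathscr G_i$, let

$$V_i=\{\xi\in\mathbb R^n:\Phi^*(\xi\xi^T)\in\mathscr G_i\},\qquad R_i=\{C(W):\operatorname{range}W\subseteq V_i\}.$$

The parallelogram identity and the face property show that $V_i$ is a subspace. Also $V_0=\{0\}$. Put

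$$\mathscr M_i=(\mathscr N+R_i)^\perp=\{s\in\mathscr N^\perp:\Phi(s)V_i=0\}.$$

Since $\mathscr G_i$ is orthogonal to $\mathscr P$, we have $\mathscr K\cap\mathscr M_i=\mathscr P$. If some matrix in $\Phi(\mathscr M_i)$ is positive definite on $V_i^\perp$, then Slater duality on $V_i^\perp$ gives $\mathscr P^*=\mathscr K^*+\mathscr N+R_i$, and we stop.

Otherwise there is a nonzero $U\succeq0$, with range in $V_i^\perp$, that is orthogonal to $\Phi(\mathscr M_i)$. Let $P_i$ be the orthogonal projector onto $V_i$. Put

$$\hat u^{i+1}=\Phi^*(U+P_i)\in\mathscr N+R_i,$$

and let $\mathscr G_{i+1}$ be the smallest face of $\mathscr K^*$ containing $\hat u^{i+1}$. This face is orthogonal to $\mathscr P$, and $V_{i+1}\supseteq V_i+\operatorname{range}U\supsetneq V_i$. As $\mathscr G_i$ is generated by the vectors $\Phi^*(\xi\xi^T)$ with $\xi\in V_i$, we get $\mathscr G_i\subsetneq\mathscr G_{i+1}$.

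All these faces are proper, because $\mathscr P\ne\{0\}$. Lemma 2.3, applied to the chain with $\mathscr K^*$ appended, shows that the process stops at some $\ell\le L$.

We have found matrices $\hat W^i$ with range in $V_i$, and a vector $\hat u^{\ell+1}\in\mathscr K^*$, such that

$$\hat u^i+C(\hat W^{i-1})\in\mathscr N\quad(i\le\ell),\qquad\hat u^{\ell+1}+C(\hat W^\ell)\in\bar x+\mathscr N.$$

If $\operatorname{range}W\subseteq V_i$, then $B(W)\in\mathscr G_i$. Since $\hat u^i\in\operatorname{ri}\mathscr G_i$, it follows that $M\hat u^i-B(W)\in\mathscr K^*$ for large $M$. We can therefore scale the pairs $(\hat u^i,\hat W^{i-1})$, for $i=\ell,\dots,1$, so that all quadratic constraints hold. Inserting $L-\ell$ zero steps at the beginning gives (2.1). □

**Corollary 5.1** *Optimization over a homogeneous cone $\mathscr K$ of rank $r$ has an exact dual of complexity $r^2$. Its conic constraints are one membership in $\mathscr K^*$ and $r-1$ memberships in a homogeneous cone of rank $r+1$, with the last coordinate fixed to $1$.*

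*Proof* By Vinberg [21], $\mathscr K^*=\{tt^*:t\in\mathscr T\}$, where $\mathscr T$ is the space of upper triangular elements of a T-algebra, and $tt^*\ne0$ for $t\ne0$. Moreover, for $w\in\mathscr T$ with positive diagonal, the maps $tt^*\mapsto(wt)(wt)^*$ extend to a transitive group of linear automorphisms of $\mathscr K^*$.

Identify $\mathscr T$ with $\mathbb R^n$, and let $\Phi(s)$ be the matrix of the quadratic form $t\mapsto\langle s,tt^*\rangle$. Then $\mathscr K=\{s:\Phi(s)\succeq0\}$, the map $\Phi$ is injective, and $\Phi(s)\succ0$ on $\operatorname{int}\mathscr K$. If $W$ has the columns $t_1,\dots,t_n$, then $B(W)=\sum_j t_jt_j^*$. This form takes values in $\mathscr K^*$ and vanishes only at $0$. It is equivariant when the group acts on the columns by $t_j\mapsto wt_j$.

The Siegel cone of such a form,

$$\mathrm{SC}(\mathscr K^*,B)=\operatorname{cl}\{(u,W,\alpha):\alpha>0,\ \alpha u-B(W)\in\mathscr K^*\},$$

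is homogeneous of rank $r+1$ [5, 21]. The quadratic constraints in (5.1) read $(u^i,W^i,1)\in\mathrm{SC}(\mathscr K^*,B)$. Finally, $\mathscr K^*$ has an $r$-barrier [5], so Theorem 5.1 applies with $\vartheta=r$. □

## 6 Special cases

We take $D=\infty$ throughout this section.

### 6.1 Semidefinite optimization

For real, complex or quaternionic semidefinite matrices of order $n\ge2$, we have $r=n$ and $N=\nu=1$. The smallest complexity of an exact facial reduction dual is thus

$$\frac{n^2+3n-2}{2}.$$

For real matrices, the worst-case counts in [13] are $2n^2+n$ for Ramana's dual and $n^2+2n$ for the Siegel cone dual. The known refinements described in §1.1 lower the second count to $n^2$. Theorem 4.1 halves its leading coefficient, and Theorem 4.2 shows that no facial reduction dual does better.

### 6.2 Second order conic optimization

For a product of $N$ Lorentz cones, each of dimension at least three, we have $r=2N$ and $L=\nu=N$. The smallest complexity of an exact facial reduction dual lies between

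$$\frac{3N^2+3N+2}{2}\qquad\text{and}\qquad\frac{3N^2+5N}{2}.$$

The count in [13] is $4N^2+4N$, and the known refinements give $2N^2+2N$. The lower bound applies in particular to Hu's dual [6]. Our dual attains the upper value, but unlike Hu's it is not written with Lorentz cones only.

## 7 Conclusions and further questions

Within the class of facial reduction duals, the complexity question of [13] now has an exact answer for symmetric cones with one nonpolyhedral factor. For $\nu$ such factors, the answer is known up to an additive term of $\nu-1$. Exact duality through Siegel cones also extends to all homogeneous cones.

Three questions remain open. We do not know whether the term $\nu-1$ in Theorem 4.2 can be removed. We do not know whether the saving of $L(L-1)/2$ is available for nonsymmetric homogeneous cones. Finally, the lower bound does not cover duals outside Definition 2.2, such as duals whose convex set is computed from the data, and we leave open whether an efficiently constructible dual of that kind can have subquadratic complexity.

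## References

1. Borwein, J., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
2. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)
3. Gårding, L.: An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965 (1959)
4. Güler, O.: Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377 (1997)
5. Güler, O., Tunçel, L.: Characterization of the barrier parameter of homogeneous convex cones. Math. Program. **81**, 55–76 (1998)
6. Hu, H.: An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757 (2026)
7. Klep, I., Schweighofer, M.: An exact duality theory for semidefinite programming based on sums of squares. Math. Oper. Res. **38**, 569–590 (2013)
8. Liu, M., Pataki, G.: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435–480 (2018)
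9. Lourenço, B.F., Muramatsu, M., Tsuchiya, T.: Facial reduction and partial polyhedrality. SIAM J. Optim. **28**, 2304–2326 (2018)
10. Lourenço, B.F., Pataki, G.: A simplified treatment of Ramana's exact dual for semidefinite programming. arXiv:2205.13596 (2022)
11. Nesterov, Y., Nemirovski, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
12. Pataki, G.: Strong duality in conic linear programming: facial reduction and extended duals. In: Computational and Analytical Mathematics. Springer (2013). arXiv:1301.7717
13. Pólik, I., Terlaky, T.: Exact duality for optimization over symmetric cones. AdvOL-Report 2007/10, McMaster University (2007)
14. Pólik, I., Terlaky, T.: On the computational complexity of gap-free duals for semidefinite programming. COR@L Technical Report, Lehigh University (2009)
15. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
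16. Ramana, M.V., Tunçel, L., Wolkowicz, H.: Strong duality for semidefinite programming. SIAM J. Optim. **7**, 641–662 (1997)
17. Renegar, J.: Hyperbolic programs, and their derivative relaxations. Found. Comput. Math. **6**, 59–79 (2006)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
19. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
20. Tunçel, L.: Polyhedral and Semidefinite Programming Methods in Combinatorial Optimization. Fields Institute Monographs, vol. 27. AMS (2010)
21. Vinberg, E.B.: The theory of convex homogeneous cones. Trans. Moscow Math. Soc. **12**, 340–403 (1963)
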